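\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\gs}{\mathcal{G}}
\newcommand{\Mo}{\mathcal{M}^*_{\mathcal{H}}}
\newcommand{\EM}{\mathcal{EM}^*_{\mathcal{H}}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Li}{\mathrm{L}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Ra}{rank}

\title{A Short Proof of the Trichotomy\\ in Ambiguous Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

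\maketitle

\begin{abstract}
Kosoy showed that the optimal number of mistakes in $N$ rounds of ambiguous online learning is either $O(1)$, $\tilde{\Theta}(\sqrt{N})$ or $N$. We give a short, self-contained proof, including the exact formula for this number in terms of the ambiguous Littlestone dimension. The $\sqrt{N}$ lower bound comes from intersecting the predictions of a learner, and the upper bound comes from a random walk down a shattered tree. No tree trimming, weighted voting or reduction to experts is needed. The lower bound we get is optimal for every $N$. The coefficient in our upper bound is the square root of a VC dimension, where the original statement has the ``pivot dimension''. We show by example that the statement with pivot dimension is false, and that no smaller power of the VC dimension suffices.
\end{abstract}

\section{Introduction}

A classical online learner finds out about each of its mistakes as soon as the label arrives. This is no longer so when an instance has several admissible labels and only one of them is shown.

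\begin{example}
We watch a board game whose rules we don't know. Before each move we list the moves we expect. If the player makes a move that isn't on the list, we see that we were wrong. If the list contains an illegal move, we are also wrong, but nothing tells us so: an illegal move looks just like a legal move that nobody chooses.
\end{example}

\emph{Ambiguous online learning} \citep{kosoy} formalizes such problems. An unknown hypothesis $h$ from a known class assigns a set of labels to each instance $x$. The learner predicts a set $\alpha$, sees one label $y \in h(x)$, and is correct when
\[ y \in \alpha \subseteq h(x). \]
Kosoy's main theorem is a trichotomy. Over $N$ rounds, the optimal number of mistakes is bounded, or is $\tilde{\Theta}(\sqrt{N})$, or equals $N$, and two combinatorial dimensions determine which case holds. The original proof has three substantial steps. We shorten the first and replace the other two.

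The first step identifies the optimal mistake bound with the maximal rank of a shattered tree. The original learner takes a minimax over all predictions, and its analysis needs a diagonal argument to extract a tree from the adversary's replies. We write down the prediction directly: it is the set of labels that the learner cannot afford to miss.

The second step shows that an unbounded mistake bound grows at least like $\sqrt{N}$. Originally this is done by recursively cutting a shallow tree out of a deep one. We work with learners instead. Given a learner that does well on one short horizon, we intersect its predictions over several short histories, and get a learner with a mistake bound that holds forever.

The third step is the $\tilde{O}(\sqrt{N})$ upper bound. Originally it combines a weighted voting algorithm for finite classes, the Standard Optimal Algorithm for partial functions, and the construction of a finite class of experts on an enlarged domain. We use none of these. The rank of a tree is a minimum over leaves, so it is enough to estimate it at a random leaf, and this takes one induction.

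There is one statement that we do not prove as printed, because it is false. Theorem~4.4 of \citet{kosoy} gives the coefficient of the upper bound as a universal constant times the pivot dimension.\footnote{All numbered references are to the arXiv text. We have not compared it with the proceedings version.} Section~\ref{sec_tight} gives a counterexample. The original argument is valid with a certain VC dimension in place of the pivot dimension, and we prove the bound with the square root of that VC dimension. The trichotomy is unaffected.

\subsection*{Related Work}

The only earlier proof of the trichotomy known to us is that of \citet{kosoy}. The setting and all the invariants come from there. So do several short arguments that we repeat for completeness: the use of a tree as an adversary (also against randomized learners), Proposition~\ref{prp_classical} and Lemma~\ref{lem_pivots}. The last is credited there to Bogdan Chornomaz, and is also a standard fact about intersection-closed classes (see \citealp{hsw}). Our budgets are Kosoy's weights in a different notation, and joining trees under a new root goes back to \citet{littlestone}. \citet{pour} use similar weights for a learner that has to output a single admissible label.

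\citet{hll} introduced apple tasting, which Kosoy showed to be essentially a special case of the present setting. Trichotomies for apple tasting are due to \citet{raman} for randomized learners and \citet{chase} for deterministic ones. The deterministic upper bound there also goes through exponential weights and the experts of \citet{bps}. Chase and Mehalel show that some classes require the factor $\sqrt{\log N}$, so it cannot be removed from our upper bound either.

Our random walk can be seen as the random tasting of \citet{hll}, applied to the adversary's tree. Lemma~\ref{lem_moment}, which analyzes it, is a relative of the online $\epsilon$-net theorem of \citet{alon}. Its induction follows the proof of the sequential Sauer--Shelah lemma of \citet{rst}. The learner of Section~\ref{sec_inter} starts from the familiar idea of updating only after a mistake, and resembles the search for a locking sequence in inductive inference \citep{blum}. The intersection is what lets it cope with mistakes it cannot see. None of these results is used as a black box.

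Sections~\ref{sec_setting} and~\ref{sec_inv} give the definitions, and Section~\ref{sec_main} states the results. Sections~\ref{sec_budget}, \ref{sec_inter} and~\ref{sec_walk} describe the three constructions, and Appendices~\ref{apx_inv}--\ref{apx_walk} contain the proofs. Section~\ref{sec_tight} and Appendix~\ref{apx_tight} treat two examples, which are not needed for the trichotomy.

\section{Setting}
\label{sec_setting}

Let $X$ be a set of instances, $Y$ a finite set of labels, and $\hh$ a non-empty set of mappings $X \to 2^Y$, none of which is identically empty. A pair $(x,y) \in X \times Y$ is an \emph{example}, and a finite sequence of examples is a \emph{trace}. A trace is \emph{compatible} with $h$ if each of its examples satisfies $y \in h(x)$. We write concatenation of traces as juxtaposition, and take $0 \in \mathbb{N}$.

A \emph{learner} $A$ maps a trace $\sigma$ and an instance $x$ to a prediction $A(\sigma,x) \subseteq Y$. Suppose the prediction is $\alpha$ and the label turns out to be $y$. Relative to $h$, the round is an \emph{overconfidence mistake} if $y \notin \alpha$, an \emph{underconfidence mistake} if $\alpha \not\subseteq h(x)$, and a \emph{mistake} if at least one of these holds.

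We say that $A$ \emph{makes at most $m$ mistakes in $N$ rounds} if this is so relative to every $h \in \hh$, on every trace of length $N$ compatible with $h$. A compatible trace can always be prolonged, so the same bound then holds on shorter traces. The least $m$ achieved by any learner is denoted $\Mo(N)$. It is non-decreasing in $N$.

A \emph{randomized} learner maps $(\sigma,x)$ to a probability distribution over predictions. Counting expected mistakes on each fixed trace gives the analogous quantity $\EM(N) \le \Mo(N)$.

\section{Combinatorial Invariants}
\label{sec_inv}

The definitions below are those of \citet{kosoy}, in lighter notation. The two results of this section are proved in Appendix~\ref{apx_inv}.

\begin{definition}
An \emph{ambiguous shattered tree}, or simply a \emph{tree}, is a finite rooted tree with the following data.
\begin{itemize}
    \item Each internal vertex $v$ has an instance $x_v$, a set $Y_v \subseteq Y$ and a \emph{default} label in $Y_v$. It has one outgoing edge for each $y \in Y_v$, which stands for the example $(x_v,y)$.
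    \item Each leaf $u$ has a hypothesis $h_u \in \hh$, with which the path from the root to $u$ is compatible.
\end{itemize}
An edge of this path that leaves $v$ is \emph{relevant} to $u$ if its label is not the default, or if $Y_v \not\subseteq h_u(x_v)$. Let $r(u)$ be the number of edges relevant to $u$. The \emph{rank} of the tree is $\min_u r(u)$.
\end{definition}

Let $\AL(\hh,N)$ be the largest rank of a tree of depth at most $N$. Clearly $\AL(\hh,N) \le N$. The \emph{ambiguous Littlestone dimension} is $\AL(\hh) := \sup_N \AL(\hh,N)$.

The second invariant treats each non-empty set $h(x)$ as a single label.

\begin{definition}
Let $\gs \subseteq \hh$ be non-empty. A \emph{classical tree} for $\gs$ is a perfect binary tree in which each internal vertex carries an instance, and its two outgoing edges carry distinct non-empty subsets of $Y$. Each leaf carries some $h \in \gs$ such that $h(x)=\beta$ whenever the path to this leaf leaves an instance $x$ through an edge $\beta$. The \emph{Littlestone dimension} $\Li(\gs)$ is the supremum of the depths of these trees.\footnote{Kosoy denotes it $\Li_{\mathfrak{P}}$.}
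\end{definition}

The \emph{parts} of $\gs$ at an instance $x$ are the non-empty classes of the form $\gs_\beta := \{h \in \gs \mid h(x)=\beta\}$ with $\beta \ne \emptyset$. If $\Li(\gs)$ is finite, then at most one part has dimension $\Li(\gs)$ and the others have smaller dimension. Indeed, classical trees of equal depth for two parts can be joined under a root carrying $x$.

\begin{proposition}
\label{prp_classical}
If $N \le \Li(\hh)$, then $\AL(\hh,N)=N$.
\end{proposition}

\subsection*{Pivots}

Let $\Lambda$ be the smallest family of sets that is closed under intersection and contains $Y$ and all the sets $h(x)$, for $h \in \hh$ and $x \in X$. Its VC dimension $\VC(\Lambda)$ is the largest size of a set $B \subseteq Y$ all of whose subsets have the form $B \cap \beta$ with $\beta \in \Lambda$.

\begin{definition}
A \emph{pivot set} for $Z \subseteq Y$ is a subset $B \subseteq Z$ such that every member of $\Lambda$ containing $B$ contains $Z$.
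\end{definition}

\begin{lemma}
\label{lem_pivots}
Every $Z \subseteq Y$ has a pivot set of size at most $\VC(\Lambda)$.
\end{lemma}

The \emph{pivot dimension} $\PD(\hh)$ is the least $q$ such that every $Z$ \emph{belonging to $\Lambda$} has a pivot set of size at most $q$. We need it only in Section~\ref{sec_tight}.

\section{Main Results}
\label{sec_main}

We begin with the exact value of the game.

\begin{theorem}
\label{thm_exact}
The equality $\Mo(N)=\AL(\hh,N)$ holds for every $N \in \mathbb{N}$.
\end{theorem}

(The proof is in Appendix~\ref{apx_exact}.) Next is the gap between bounded growth and $\sqrt{N}$.

\begin{theorem}
\label{thm_gap}
Let $n \ge 1$ and $D:=\binom{n+1}{2}$. If $\AL(\hh) \ge D$, then $\AL(\hh,D) \ge n$.
\end{theorem}

(The proof is in Appendix~\ref{apx_gap}.) Since $D \le n^2$, this implies Theorem~4.2 of \citet{kosoy}, which has $n^2$ in place of $D$. Last is the gap between $\tilde{O}(\sqrt{N})$ and $N$.

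\begin{theorem}
\label{thm_upper}
If $\Li(\hh)<\infty$, then for every $N \ge 1$,
\[ \AL(\hh,N) \le 2\sqrt{\VC(\Lambda)\,\Li(\hh)\,N\ln(|\Lambda|N)}. \]
\end{theorem}

(The proof is in Appendix~\ref{apx_walk}.) Together with Proposition~\ref{prp_classical}, the three theorems give the trichotomy at once.

\begin{corollary}
\label{crl_tri}
Exactly one of the following holds.
\begin{enumerate}
    \item $\AL(\hh)<\infty$. Then $\Mo(N) \le \AL(\hh)$, with equality for all large $N$.
    \item $\AL(\hh)=\infty$ and $\Li(\hh)<\infty$. Then for all $N \ge 1$,
    \[ \lfloor\sqrt{N}\rfloor \le \max\left\{n \;\middle|\; \tbinom{n+1}{2} \le N\right\} \le \Mo(N) \le 2\sqrt{\VC(\Lambda)\,\Li(\hh)\,N\ln(|\Lambda|N)}. \]
    \item $\Li(\hh)=\infty$. Then $\Mo(N)=N$ for all $N$.
\end{enumerate}
\end{corollary}

As in the original paper, the three cases persist for randomized learners.

\begin{proposition}
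\label{prp_random}
We have $\AL(\hh,N) \le (\VC(\Lambda)+1)\,\EM(N)$ for every $N \in \mathbb{N}$.
\end{proposition}

(The proof is in Appendix~\ref{apx_exact}.)

\section{Budget Algorithm}
\label{sec_budget}

This is the learner behind Theorem~\ref{thm_exact}. A \emph{budget} is a function $b:\hh \to \mathbb{Z} \cup \{\infty\}$. It records how many more mistakes we may make relative to each hypothesis, with $\infty$ for falsified hypotheses. After a round with instance $x$, prediction $\alpha$ and label $y$, the budget becomes
\[ b^{\alpha,y}(h) := \begin{cases} \infty & \text{if } y \notin h(x), \\ b(h) & \text{if } y \in \alpha \subseteq h(x), \\ b(h)-1 & \text{otherwise,} \end{cases} \]
where $\infty-1=\infty$. A tree \emph{breaks} $b$ if $r(u)>b(h_u)$ for all its leaves $u$. We call $b$ \emph{$n$-safe} if no tree of depth at most $n$ breaks it.

The algorithm starts with the constant budget $\AL(\hh,N)$. When $n \ge 1$ rounds remain, including the current one, it predicts the labels that it cannot afford to miss:
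\begin{equation}
\label{eq_budget}
\alpha := \{z \in Y \mid b^{\emptyset,z} \text{ is not $(n-1)$-safe}\}.
\end{equation}

\begin{lemma}
\label{lem_safe}
If $b$ is $n$-safe and $\alpha$ is given by \eqref{eq_budget}, then $b^{\alpha,y}$ is $(n-1)$-safe for every $y \in Y$.
\end{lemma}

(The proof is in Appendix~\ref{apx_exact}.)

\section{Intersection Algorithm}
\label{sec_inter}

This is the learner behind Theorem~\ref{thm_gap}. Given a learner $A$ and $n \ge 1$, we define a new learner $A'$. It keeps a trace $\sigma$, initially empty, and goes through phases numbered $j=n,n-1,\dots$ In phase $j$ it handles an instance $x$ as follows.

\begin{enumerate}
    \item Predict $\bigcap_\tau A(\sigma\tau,x)$, where $\tau$ ranges over all traces of length less than $j$ made of examples already seen.\footnote{In phase $0$ there is no such $\tau$, and the prediction is $Y$. We will see that this phase is never reached on a compatible trace.}
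    \item If the label $y$ is outside the prediction, choose one such $\tau$ with $y \notin A(\sigma\tau,x)$. Append $\tau$ and then $(x,y)$ to $\sigma$, and pass to phase $j-1$.
\end{enumerate}

\begin{lemma}
\label{lem_inter}
Let $D:=\binom{n+1}{2}$. If $A$ makes at most $n-1$ mistakes in $D$ rounds, then $A'$ makes at most $D-1$ mistakes in any number of rounds.
\end{lemma}

(The proof is in Appendix~\ref{apx_gap}.)

\section{Random Walk on a Tree}
\label{sec_walk}

For Theorem~\ref{thm_upper} we have to find a leaf with few relevant edges in a given tree. Let $k:=\VC(\Lambda)$, and fix $p>0$ with $kp \le 1$. At each internal vertex $v$, fix a pivot set $B_v$ for $Y_v$ with $|B_v| \le k$.

The walk starts at the root. At $v$, it follows each label of $B_v$ with probability $p$, and it gives all the remaining probability to the default label (which may itself be a pivot). A member of $\Lambda$ that doesn't contain $Y_v$ misses a pivot. Hence the label $y$ chosen at $v$ satisfies
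\begin{equation}
\label{eq_survive}
\Pr[y \in \beta] \le 1-p \le e^{-p} \qquad \text{whenever } \beta \in \Lambda \text{ and } Y_v \not\subseteq \beta.
\end{equation}

Let $u$ be the leaf where the walk ends. Let $J$ be the number of non-default edges on its path, and let $S$ be the number of internal vertices $v$ on its path with $Y_v \not\subseteq h_u(x_v)$. Then $r(u) \le J+S$. The term $J$ is small because the walk rarely leaves the default. The term $S$ is controlled by the next lemma.

\begin{lemma}
\label{lem_moment}
Let $m:=|\Lambda|-1$. For every tree of depth at most $n$ and every non-empty $\gs \subseteq \hh$ with $\Li(\gs)<\infty$,
\[ \Ex\left[e^{pS}\,\mathbf{1}_{h_u \in \gs}\right] \le (1+mn)^{\Li(\gs)}. \]
\end{lemma}

(The proof is in Appendix~\ref{apx_walk}.)

\section{Tightness and the Pivot Dimension}
\label{sec_tight}

Theorem~4.4 of \citet{kosoy} asserts that, for a universal constant $C$,
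\begin{equation}
\label{eq_printed}
\Mo(N) \le C \cdot \PD(\hh)\sqrt{\Li(\hh)\,N\log(|\Lambda|N)}.
\end{equation}
This fails already on a domain with one instance.

\begin{example}
\label{ex_boxes}
Let $d \ge 2$, $X:=\{x\}$ and $Y:=\{0,\dots,d-1\}^d$. Let $\hh:=\{h_a \mid a \in Y\}$, where
\[ h_a(x) := \{y \in Y \mid y_i \le a_i \text{ for all } i\}. \]
Then $\PD(\hh)=\Li(\hh)=1$, $|\Lambda|=d^d$ and $\VC(\Lambda) \le d$. However, $\Mo(N)=N$ for $N=\binom{d}{2}$.
\end{example}

For this class and this $N$ we have $\ln(|\Lambda|N) \le 2d\ln d$, so
\[ \frac{\Mo(N)}{\sqrt{\Li(\hh)\,N\ln(|\Lambda|N)}} \ge \sqrt{\frac{d-1}{4\ln d}}. \]
Letting $d \to \infty$ refutes \eqref{eq_printed}. It also shows that $\VC(\Lambda)^{1/2}$ in Theorem~\ref{thm_upper} cannot be replaced by a constant times a smaller power of $\VC(\Lambda)$.

The gap in the original argument is in the proof of its Lemma~E.1. There, the learner's prediction is given a pivot set of size at most $\PD(\hh)$, although the prediction need not belong to $\Lambda$. Using $\VC(\Lambda)$ repairs this step. Theorem~\ref{thm_upper} implies the repaired statement.

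The lower bound in Corollary~\ref{crl_tri} cannot be improved for any $N$.

\begin{example}
\label{ex_sharp}
Let $X:=\mathbb{N}$, $Y:=\{0,1\}$ and $\hh:=\{h_i \mid i \in \mathbb{N}\}$, where $h_i(x)$ is $\{0,1\}$ for $x<i$, $\{1\}$ for $x=i$, and $\emptyset$ for $x>i$. Then $\Mo(N)=\max\{n \mid \binom{n+1}{2} \le N\}$ for all $N$.
\end{example}

(Both examples are verified in Appendix~\ref{apx_tight}.)

\section{Conclusion}

Theorem~\ref{thm_exact} lets us argue either about learners or about trees. The original proof uses trees for the lower bound and learners for the upper bound. Both arguments become shorter when the roles are exchanged, because the predictions of a learner can be intersected, and the leaves of a tree can be averaged over. We leave two questions open.

\begin{itemize}
    \item Example~\ref{ex_boxes} matches Theorem~\ref{thm_upper} up to a factor of $O(\sqrt{\log d})$. What is the exact joint dependence on $\VC(\Lambda)$ and $|\Lambda|$?
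    \item In apple tasting, randomized learners avoid the factor $\sqrt{\log N}$ \citep{raman}. Do they avoid it for every ambiguous class of finite Littlestone dimension?
\end{itemize}

\appendix

\section{Properties of the Invariants}
\label{apx_inv}

Here we prove the two results of Section~\ref{sec_inv}, following \citet{kosoy}.

\begin{proof}[Proof of Proposition~\ref{prp_classical}]
Take a classical tree of depth $N$, truncating a deeper one if necessary. At each internal vertex, name the two edge sets $\beta$ and $\gamma$ so that $\beta \not\subseteq \gamma$. Replace $\beta$ by a label in $\beta \setminus \gamma$. Replace $\gamma$ by a label in $\gamma$, and make it the default. The result is an ambiguous shattered tree in which every edge is relevant to every leaf below it, so its rank is $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_pivots}]
The set $Z$ is a pivot set for itself. Take an inclusion-minimal pivot set $B$. For each $y \in B$, some $\beta_y \in \Lambda$ contains $B \setminus \{y\}$ but not $Z$, and hence not $y$. Intersecting $Y$ with some of the $\beta_y$, we can cut out any subset of $B$. So $|B| \le \VC(\Lambda)$.
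\end{proof}

\section{Mistakes and Trees}
\label{apx_exact}

Here we prove Theorem~\ref{thm_exact} and Proposition~\ref{prp_random}. The point of the rule \eqref{eq_budget} is that each predicted label comes with a tree, ready to be attached to a new root.

\begin{proof}[Proof of Lemma~\ref{lem_safe}]
If $y \notin \alpha$, then $b^{\alpha,y}=b^{\emptyset,y}$, which is $(n-1)$-safe by \eqref{eq_budget}.

Now let $y \in \alpha$, and suppose that $b^{\alpha,y}$ is not $(n-1)$-safe. Make a root with instance $x$, label set $\alpha$ and default $y$. Under $y$ attach a tree that breaks $b^{\alpha,y}$, and under each other $z \in \alpha$ attach a tree that breaks $b^{\emptyset,z}$, all of depth at most $n-1$.

Consider a leaf $u$. The updated budget broken by its subtree is finite at $h_u$, so $h_u(x)$ contains the label of the first edge on the path to $u$. Thus we have built a valid tree. Moreover, that updated budget equals $b(h_u)-1$ if the first edge is relevant to $u$, and $b(h_u)$ otherwise. In both cases $r(u)>b(h_u)$ in the new tree. So a tree of depth at most $n$ breaks $b$, a contradiction.
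\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_exact}]
The constant budget $\AL(\hh,N)$ is $N$-safe by definition. By Lemma~\ref{lem_safe}, the budget after $N$ rounds is $0$-safe. It is then non-negative, since a one-vertex tree breaks any budget with a negative value. On the true hypothesis, it equals $\AL(\hh,N)$ minus the number of mistakes. Hence $\Mo(N) \le \AL(\hh,N)$.

Conversely, given a learner and a tree of depth at most $N$, descend from the root as follows. At $v$, present $x_v$. If the prediction omits a label of $Y_v$, reveal and follow that label; this is an overconfidence mistake. Otherwise, reveal and follow the default. If an edge of the second kind is relevant to the final leaf $u$, then $Y_v$ is contained in the prediction but not in $h_u(x_v)$, which is an underconfidence mistake. So the learner makes at least $r(u)$ mistakes relative to $h_u$, and $\Mo(N) \ge \AL(\hh,N)$.
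\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp_random}]
Descend the tree again, using a pivot set $B_v$ for $Y_v$ of size at most $k:=\VC(\Lambda)$. Among the events ``the prediction omits $y$'', for $y \in B_v$, and ``the prediction contains $B_v$'', one has probability at least $1/(k+1)$. Follow $y$ or the default accordingly. These choices depend only on distributions, so they define a fixed trace. Since $Y_v \not\subseteq h_u(x_v)$ implies $B_v \not\subseteq h_u(x_v)$, on each relevant edge the chosen event implies a mistake.
\end{proof}

\section{Mistake Bound for the Intersection Algorithm}
\label{apx_gap}

Here we prove Theorem~\ref{thm_gap}. An overconfidence mistake of an intersection is shared by \emph{some} of the intersected sets, and an underconfidence mistake is shared by \emph{all} of them. Either kind can therefore be replayed against $A$.

\begin{proof}[Proof of Lemma~\ref{lem_inter}]
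Run $A'$ on a trace compatible with $h \in \hh$. Any trace made of its examples is also compatible with $h$.

Ending phase $i$ appends at most $i$ examples to $\sigma$, and $A$ errs on the last of them. So during phase $j$,
\[ |\sigma| \le \sum_{i=j+1}^{n} i \le D-j, \qquad \text{and $A$ makes at least $n-j$ mistakes on $\sigma$.} \]
By the assumption on $A$, phase $0$ is never reached. Hence $A'$ makes at most $n-1$ overconfidence mistakes.

Suppose that $A'$ makes $j$ underconfidence mistakes in phase $j$, and let $\rho$ list the examples of these $j$ rounds in order. In each of these rounds, the preceding part of $\rho$ was one of the traces $\tau$ in the intersection. So in the last $j$ rounds of $\sigma\rho$, the predictions of $A$ contain the corresponding predictions of $A'$, and are underconfidence mistakes too. Then $A$ makes at least $n$ mistakes on a trace of length at most $D$, a contradiction.

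In total, $A'$ makes at most $(n-1)+\sum_{j=1}^n (j-1)=D-1$ mistakes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_gap}]
If $\AL(\hh,D)<n$, then Theorem~\ref{thm_exact} and Lemma~\ref{lem_inter} give $\AL(\hh,N)=\Mo(N) \le D-1$ for all $N$. So $\AL(\hh)<D$.
\end{proof}

\section{Analysis of the Random Walk}
\label{apx_walk}

Here we prove Theorem~\ref{thm_upper}. Whenever a hypothesis gains a factor $e^p$ at a vertex, it survives the next step with probability at most $e^{-p}$. These factors cancel, and only a counting recursion is left.

\begin{proof}[Proof of Lemma~\ref{lem_moment}]
We use induction on $n$. For a one-vertex tree, the left side is at most $1$. Otherwise, let $v$ be the root, let $y$ be the first label of the walk, and put $a:=1+m(n-1)$ and $\ell:=\Li(\gs)$. Since $y \in h_u(x_v)$, if $h_u$ lies in $\gs$ then it lies in exactly one part $\gs_\beta$ of $\gs$ at $x_v$.

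Fix a part $\gs_\beta$. Let $\delta:=1$ if $Y_v \not\subseteq \beta$, and $\delta:=0$ otherwise. On the event $h_u \in \gs_\beta$ we have $y \in \beta$, and the root contributes $\delta$ to $S$. Condition on $y$, and apply the induction hypothesis to $\gs_\beta$ and the subtree under $y$. With \eqref{eq_survive}, this gives
\[ \Ex\left[e^{pS}\,\mathbf{1}_{h_u \in \gs_\beta}\right] \le e^{p\delta}\,\Pr[y \in \beta]\; a^{\Li(\gs_\beta)} \le a^{\Li(\gs_\beta)}. \]

Now sum over the parts. There are at most $m+1$ of them, and all but at most one have dimension less than $\ell$. If $\ell=0$, there is at most one part, so the sum is at most $1$. If $\ell \ge 1$, the sum is at most $a^\ell+ma^{\ell-1} \le (a+m)^\ell=(1+mn)^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Let $T$ be a tree of depth at most $N$, and put $c:=\Li(\hh)\ln(|\Lambda|N)$. Each step of the walk is non-default with probability at most $kp$, so $\Ex J \le kpN$. Since $1+mN \le |\Lambda|N$, Jensen's inequality and Lemma~\ref{lem_moment} with $\gs=\hh$ give $p\,\Ex S \le \ln \Ex e^{pS} \le c$. Therefore
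\[ \Ra(T) \le \Ex J+\Ex S \le kpN+\frac{c}{p}. \]
We want $\Ra(T) \le 2\sqrt{kcN}$. If $c=0$, let $p \to 0$. Otherwise $\Li(\hh) \ge 1$, so $|\Lambda| \ge 2$ and $k \ge 1$. If $kc \le N$, take $p:=\sqrt{c/(kN)}$, which satisfies $kp \le 1$. If $kc>N$, use $\Ra(T) \le N$.
\end{proof}

\section{Verification of the Examples}
\label{apx_tight}

In Example~\ref{ex_boxes}, the adversary raises all coordinates one level at a time. At each level it leaves one coordinate behind, and this coordinate accounts for all the rounds in which the learner avoided overconfidence.

\begin{proof}[Proof of Example~\ref{ex_boxes}]
The boxes $h_a(x)$ include $Y$ and are closed under intersection, so they form $\Lambda$ and $|\Lambda|=d^d$. The set $\{a\}$ is a pivot set for $h_a(x)$, and $\emptyset$ is not a pivot set for $Y$, so $\PD(\hh)=1$. There is one instance and more than one hypothesis, so $\Li(\hh)=1$. Given more than $d$ points of $Y$, choose among them a maximizer of each coordinate. A box containing the chosen points contains all the others, so $\VC(\Lambda) \le d$.

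Let $e_1,\dots,e_d$ be the unit vectors. Initially all coordinates are \emph{active}. The adversary plays stages $j=1,\dots,d-1$. At the start of stage $j$, the labels $je_i$ with $i$ active are declared \emph{pending}. While at least two labels are pending, it responds to each prediction as follows.
\begin{itemize}
    \item If the prediction omits a pending label, it reveals one such label, which stops being pending.
    \item Otherwise, it reveals the zero vector.
\end{itemize}
When only one pending label $je_i$ is left, the adversary sets $a_i:=j-1$, deactivates $i$, discards this label and ends the stage.

Stage $j$ starts with $d-j+1$ pending labels, so it lasts at least $d-j$ rounds. Hence play can go on for $N=\binom{d}{2}$ rounds. Stop there. If a stage is unfinished, end it as above, using any one of its pending labels. Set $a_i:=d-1$ for the coordinates that are still active.

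If $je_i$ was revealed, then $i$ was still active after stage $j$, so $a_i \ge j$. Thus the trace is compatible with $h_a$. Every round of the first kind is an overconfidence mistake. In a round of the second kind in stage $j$, the prediction contains the label $je_i$ with which the stage ends. This label is outside $h_a(x)$, since $a_i=j-1$. So all $N$ rounds are mistakes.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex_sharp}]
Let the adversary start at $x=0$. If the prediction contains $0$, it reveals $1$ and stays at $x$. Otherwise it reveals $0$ and moves to $x+1$. Within $n^2$ rounds, it has either moved $n$ times or stayed $n$ times in a row. At that moment the learner has made at least $n$ mistakes relative to $h_x$, for the current $x$. So $\AL(\hh)=\infty$, and Theorems~\ref{thm_exact} and~\ref{thm_gap} give the lower bound.

For the upper bound, fix $n \ge 1$ and $N<\binom{n+1}{2}$. Call an instance \emph{open} if it has not received the label $0$ and no larger instance has appeared. Let $t$ be the number of overconfidence mistakes so far. Predict $\{1\}$ if the current instance is open and has appeared at least $n-t$ times, counting this round. Otherwise predict $\{0,1\}$.

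Overconfidence mistakes occur on distinct instances, so $n$ of them would take at least $n+(n-1)+\dots+1>N$ rounds. Hence $t \le n-1$ throughout. Relative to the true hypothesis $h_i$, underconfidence mistakes occur only on the instance $i$. Once $i$ has appeared, it is the only open instance that can appear, and its label is always $1$, so $t$ no longer changes. There are thus at most $n-t-1$ underconfidence mistakes, and at most $n-1$ mistakes in total.
\end{proof}

\end{document}
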